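# Loop Elimination by Spike Timing-Dependent Plasticity: A Short Proof and Its Sharp Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kozloski and Cecchi argued that Spike Timing-Dependent Plasticity (STDP) lowers a "loopiness" energy in linear networks driven by noise. They announced this for random weights and gave an argument intended for every stable network. We show that the unrestricted statement is false: the energy increases in a stable network of four excitatory neurons. We then prove the statement, in a few lines of matrix algebra, whenever the two largest eigenvalues of the symmetrized connectivity sum to at most 2. This constant cannot be raised. The condition is conserved by learning. For independent weights with positive mean and finite fourth moment, including Poisson and Gaussian weights, it holds with probability tending to one throughout the stable range of couplings.

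## I. Introduction

A synapse has access only to the two neurons it joins, yet its modifications can reorganize an entire circuit. Under STDP, a connection grows when presynaptic activity leads postsynaptic activity and shrinks when the order is reversed [1]. Abbott and Nelson noted that such a rule opposes strong reciprocal connections [2]. Kozloski and Cecchi [3] carried the idea to loops of every length: they defined an energy that counts weighted loops, and asserted that STDP cannot increase it in a stable linear network. Later studies treated network structure through pairs of neurons [4] and through expansions in motifs [5, 6]. The argument in [3] is the only one we know for the energy inequality itself.

We asked how little is needed to prove that inequality. Two observations suffice. The weight update solves a Lyapunov equation of its own, whose source is the antisymmetric part of the gradient of the loop count. The growth of the weights, in turn, is the amount by which an orthogonal matrix lowers the trace of the covariance.

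The first observation also exposes a missing hypothesis. **The inequality cannot be proved for all stable networks, because it is false for some of them.** We give a counterexample, prove the inequality under a condition with optimal constant, and deduce the assertion about random weights made in the abstract of [3]. Equation numbers quoted from [3] refer to its arXiv version, the only version we have examined.

## II. Results

### A. A short proof that STDP lowers loopiness

We use the model of [3]. The activity of $N\ge2$ neurons obeys $\dot x=(-I+A)x+\xi$, where $\xi$ is unit white noise and $A_{ij}$ is the real weight from neuron $j$ to neuron $i$. Write
$$M=I-A,\qquad P=M^{-1}.$$
The network is *stable* if all eigenvalues of $M$ have positive real part. It is *excitatory* if $A$ has nonnegative entries and zero diagonal. The stationary covariance $C$ of a stable network is positive definite and satisfies
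$$MC+CM^T=I.\tag{1}$$
In the normalization of [3], STDP moves $A$ in the antisymmetric direction
$$D=PC-CP^T\tag{2}$$
(see Appendix 1). The loopiness energy is
$$\mathcal E(A)=\sum_{k\ge1}\frac1k\operatorname{tr}[A^k]-\frac12\operatorname{tr}[AA^T]=-\log\det M-\frac12\operatorname{tr}[AA^T].\tag{3}$$
The series converges for stable excitatory networks, and the last expression defines $\mathcal E$ for all stable networks. Since $D^T=-D$, the derivative of $\mathcal E$ in the direction $D$ is
$$\Delta\mathcal E=-k_1-k_2,\qquad k_1=\operatorname{tr}[P^TD],\qquad k_2=\operatorname{tr}[A^TD].\tag{4}$$
Here $k_1$ is the loss of loops and $k_2$ is the gain in squared weight. They are the traces of $K_1$ and $K_2$ in Eq. A16 of [3], where both are claimed to be nonnegative.

Let $\alpha_1\ge\dots\ge\alpha_N$ be the eigenvalues of $H=\frac12(A+A^T)$, and let $\tilde D$ be the matrix of $D$ in a corresponding orthonormal eigenbasis.

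**Theorem 1.** *For every stable network,*
$$k_1=\sum_{i<j}(2-\alpha_i-\alpha_j)\,\tilde D_{ij}^{\,2}\qquad\text{and}\qquad k_2\ge0.\tag{5}$$
*Consequently, if*
$$\alpha_1+\alpha_2\le2,\tag{6}$$
*then both traces are nonnegative and $\Delta\mathcal E\le0$, with $\Delta\mathcal E=0$ exactly when $A$ is symmetric.*

The proof is in Appendix 2, and it allows weights of either sign. Condition (6) holds for all stable networks with $A$ normal, and for all networks with operator norm $\|A\|\le1$. By Gershgorin's theorem, it also holds for excitatory networks in which each neuron's incoming and outgoing weights total at most 2.

Because $D$ is antisymmetric, the learning flow $\dot A=D$ leaves $H$ fixed. A network that starts with (6) therefore keeps it, and its energy is nonincreasing for as long as it is stable. If $\alpha_1<1$, stability is automatic, since every eigenvalue of $A$ has real part at most $\alpha_1$.

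### B. Loop elimination in random networks

For Gaussian and Poisson weights, [3] reports numerical evidence without specifying parameters. We prove the inequality for any positive mean and any stable overall coupling.

**Theorem 2.** *Let $N\ge8$. Let $X$ have zero diagonal and independent off-diagonal entries with common mean $m>0$ and fourth central moments at most $\kappa$. With probability at least $1-2^{13}\kappa/(m^4N)$, every stable network $A=\gamma X$ with $\gamma>0$ satisfies (6), and hence has $k_1\ge0$, $k_2\ge0$ and $\Delta\mathcal E\le0$.*

The proof is in Appendix 3. A positive mean is automatic for a nonzero excitatory weight distribution. Signed weights of mean zero are covered only when they satisfy (6).

### C. A stable network in which STDP forms loops

Consider an input neuron that reaches an output neuron both directly and through a reciprocally connected pair:
$$A=\begin{pmatrix}0&0&0&0\\ \beta&0&1-\epsilon&0\\ \beta&1-\epsilon&0&0\\ a&\beta&\beta&0\end{pmatrix},\qquad \beta=\sqrt{\epsilon/2},\quad 0<\epsilon<1,\quad a>0.\tag{7}$$
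The eigenvalues of $A$ are $0,0,\pm(1-\epsilon)$, so this excitatory network is stable.

**Theorem 3.** *For the network (7),*
$$\Delta\mathcal E=\frac1\epsilon\left(\frac a{1+\epsilon}-2\right)-(a+1)\left(a+1+\frac1{1+\epsilon}\right).\tag{8}$$
*In particular, $a=3$ and $\epsilon=1/50$ give $\Delta\mathcal E=1384/51>0$. Moreover, for every $\delta>0$, some network of this form has $\alpha_1+\alpha_2<2+\delta$ and $\Delta\mathcal E>0$.*

The calculation is in Appendix 4. Thus (6) can be neither dropped nor relaxed to a larger constant, even among excitatory networks.

## III. Discussion

The proof of Theorem 1 works directly with Eq. (1). It dispenses with the integrals of matrix exponentials and the comparison of complex eigenvalues used in [3], and it evaluates the loop term exactly.

Its ingredients have precedents. The product $MC$ is the Onsager matrix of the process. Godrèche and Luck [7] use the fact that its symmetric part is fixed by the noise, and the orthogonal matrix we build from it is a classical Cayley transform. The map $D\mapsto MD+DM^T$ on antisymmetric matrices is the second additive compound of $M$, and (6) is the non-strict form of the Euclidean criterion for the noiseless dynamics to contract areas [8, 9]. What we add is the connection of these objects to the STDP update, together with Theorems 2 and 3.

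The step that fails in [3] is Eq. A23, which sets $k_1=\operatorname{tr}[RR^TC]$ with $R=P^T-P$. Expanding the product gives instead
$$2k_1=\operatorname{tr}[RR^TC]+\operatorname{tr}[(P^TP-PP^T)C],$$
and Theorem 3 shows that the last term can be negative and dominant.

Two other steps of [3] are exact for normal matrices but not in general. The integral in Eq. A21 has its factors in the opposite order from the solution of (1). Eq. A30 should be an inequality, although its conclusion $k_2\ge0$ is true. The preliminary calculation of [3], in which $C$ is replaced by $I$, is correct for stable excitatory networks by the $M$-matrix trace inequality [10] invoked there. It concerns a different update, however, since an excitatory network has scalar covariance only when $A=0$.

The counterexample has a simple interpretation. The pair in (7) reverberates, so its response to the input neuron is prolonged, while the output neuron responds promptly. The output therefore leads the pair, and STDP strengthens the connections from the output back to the pair, closing new loops. Common input arriving along paths of unequal length is among the motifs studied in [6]. None of this bears on the spiking simulations of [3], and Theorem 2 supports their picture for large unstructured networks.

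## IV. Methods

We use the following textbook facts [7, 11].

- For a stable network, (1) has the unique solution $C=\int_0^\infty e^{-Mt}e^{-M^Tt}dt$. It is positive definite and continuous in $A$, and $\langle x(s+t)x(s)^T\rangle=e^{-Mt}C$ for $t\ge0$.
- The spectral radius of a nonnegative matrix is one of its eigenvalues. It is therefore below 1 for a stable excitatory network, which justifies (3).
- The derivative of $-\log\det(I-A)$ in a direction $D$ is $\operatorname{tr}[PD]$, which gives (4).
- Eigenvalues depend continuously on the matrix. A symmetric perturbation moves each ordered eigenvalue of a symmetric matrix by at most the operator norm of the perturbation (Weyl's inequality).

No lemma of [3] is used.

## Appendix: Supplementary Information

### 1. The learning rule

Integrating the lagged covariance against an antisymmetric exponential window with time constant $\tau$ gives
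$$\int_0^\infty e^{-t/\tau}\left(e^{-Mt}C-Ce^{-M^Tt}\right)dt=\theta\left(P_\theta C-CP_\theta^T\right),$$
where $\theta=\tau/(1+\tau)$ and $P_\theta=(I-\theta A)^{-1}$. In [3] the prefactor is dropped, and the remaining $\theta$ is treated as a rescaling of $A$ and set to 1. This yields (2). The remark after the next proof covers every $\theta$.

### 2. Decrease of the energy

*Proof of Theorem 1.* We treat the two traces in turn.

**The loop term.** By (2) and (1),
$$MD+DM^T=P(MC+CM^T)-(MC+CM^T)P^T=P-P^T.\tag{9}$$
Multiply by $D^T$ and take the trace. Since $D^T=-D$, the right side gives $2k_1$ and the left side gives $\operatorname{tr}[(M+M^T)DD^T]$. Hence
$$k_1=\operatorname{tr}[(I-H)DD^T]=\sum_{i,j}(1-\alpha_i)\tilde D_{ij}^{\,2}=\sum_{i<j}(2-\alpha_i-\alpha_j)\tilde D_{ij}^{\,2}.$$

**The weight term.** Put $L=MC$. By (1), $L^T=I-L$ commutes with $L$, so $V=L(L^T)^{-1}$ is orthogonal. Also $VC=MCP^T$, so $MD=(I-V)C$. Take an orthonormal eigenbasis $v_i$ of $C$, with eigenvalues $c_i>0$. Antisymmetry of $D$ gives $\operatorname{tr}[A^TD]=\operatorname{tr}[MD]$, and therefore
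$$k_2=\operatorname{tr}[(I-V)C]=\sum_i c_i\,(1-v_i^TVv_i)\ge0.$$

**Equality.** Under (6), $\Delta\mathcal E=0$ forces $k_2=0$. Then $V=I$, so $D=0$, and $P$ is symmetric by (9). Conversely, if $A$ is symmetric, then $C=P/2$ and $D=0$. ∎

*Remark (finite windows).* Under (6), the update $D_\theta=P_\theta C-CP_\theta^T$ does not increase the rescaled energy $\mathcal E(\theta A)$, for any $0<\theta\le1$. Indeed, with $M_\theta=I-\theta A$, the derivative is
$$-\theta\left(\operatorname{tr}[P_\theta^TD_\theta]+\operatorname{tr}[M_\theta D_\theta]\right).$$
Since $P_\theta$ commutes with $M$, Eq. (9) holds with $P_\theta,D_\theta$ in place of $P,D$, and the first trace is handled as before. For the second, put $L=M_\theta C$ and $V=L(L^T)^{-1}$, so that $M_\theta D_\theta=(I-V)C$. The matrix $Q=L+L^T=\theta I+2(1-\theta)C$ satisfies $VQV^T=Q$. In an eigenbasis of $C$ it is diagonal, with entries $q_i>0$. Thus $\sum_jV_{ij}^2q_j=q_i$, and again $V_{ii}\le1$.

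### 3. Random weights

*Proof of Theorem 2.* Let $Y=X-\mathbb EX$. Then
$$\|Y\|^4\le\operatorname{tr}[(YY^T)^2]=\sum_{i,j,k,l}Y_{ij}Y_{kj}Y_{kl}Y_{il}.$$
Terms with $i\ne k$ and $j\ne l$ have mean zero. There are at most $2N^3$ others, each with mean at most $\kappa$ by Hölder's inequality. By Markov's inequality, $\|Y\|\le mN/8$ with the stated probability.

On that event, let $u=N^{-1/2}(1,\dots,1)^T$ and $r=\gamma mN$. Since $N\ge8$,
$$A=r(uu^T+Z),\qquad Z=\frac{Y-mI}{mN},\qquad \|Z\|\le\frac14.$$
Weyl's inequality gives $\alpha_1+\alpha_2\le r(\frac54+\frac14)=\frac32r$.

It remains to bound $r$. If $\lambda$ is farther than $\frac14$ from both 0 and 1, then $\|(\lambda I-uu^T)^{-1}\|<4$, so $\lambda$ is not an eigenvalue of $uu^T+tZ$ for any $t\in[0,1]$. The two discs of radius $\frac14$ about 0 and 1 are disjoint. By continuity in $t$, the disc about 1 contains an eigenvalue of $uu^T+Z$. Thus $A$ has an eigenvalue with real part at least $\frac34r$. Stability forces $r<\frac43$, and so $\alpha_1+\alpha_2<2$. ∎

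### 4. The four-neuron network

*Proof of Theorem 3.* Equations (1)–(4) are preserved by orthogonal changes of basis. Use the basis
$$e_1,\qquad (e_2+e_3)/\sqrt2,\qquad e_4,\qquad (e_2-e_3)/\sqrt2.$$
The last vector splits off as a $1\times1$ block of $M$, and hence of $P$ and $C$. On that block $D=0$. With $b=\sqrt\epsilon$, the remaining blocks are
$$M=\begin{pmatrix}1&0&0\\-b&b^2&0\\-a&-b&1\end{pmatrix},\quad
P=\begin{pmatrix}1&0&0\\1/b&1/b^2&0\\a+1&1/b&1\end{pmatrix},\quad
D=\begin{pmatrix}0&-x&-y\\x&0&-z\\y&z&0\end{pmatrix}$$
for some real $x,y,z$. The entries $(2,1)$, $(3,1)$ and $(3,2)$ of (9) read
$$(1+b^2)x=\frac1b,\qquad 2y-bx=a+1,\qquad (1+b^2)z+ax-by=\frac1b.$$
Adding the first and third equations gives $(1+b^2)(x+z)=2/b-ax+by$. By (4),
$$-\Delta\mathcal E=\sum_{i,j}(P+A)_{ij}D_{ij}=\left(b+\frac1b\right)(x+z)+(2a+1)y=\frac2{b^2}-\frac{ax}b+2(a+1)y.$$
The first two equations give $bx=1/(1+\epsilon)$ and $2y=a+1+1/(1+\epsilon)$. Substituting these yields (8). At $a=3$ and $\epsilon=1/50$,
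$$\Delta\mathcal E=\frac{2400}{51}-\frac{1016}{51}=\frac{1384}{51}.$$

For sharpness, fix $a$ with $2<a<2+2\delta$ and let $\epsilon\to0$. By (8), $\Delta\mathcal E\to+\infty$. The eigenvalues of $H$ tend to $\pm a/2$ and $\pm1$, so $\alpha_1+\alpha_2\to1+a/2<2+\delta$. ∎

The failure does not depend on the zero weights in (7). Stability and $\Delta\mathcal E>0$ are open conditions, so all off-diagonal weights can be made strictly positive. Adding isolated neurons before perturbing gives an open set of counterexamples among zero-diagonal matrices of every size $N\ge4$. For nondegenerate Gaussian weights, the exceptional event in Theorem 2 therefore cannot be removed.

## References

1. H. Markram, J. Lübke, M. Frotscher and B. Sakmann, Regulation of synaptic efficacy by coincidence of postsynaptic APs and EPSPs, *Science* **275**, 213 (1997).
2. L. F. Abbott and S. B. Nelson, Synaptic plasticity: taming the beast, *Nature Neuroscience* **3**, 1178 (2000).
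3. J. Kozloski and G. A. Cecchi, A theory of loop formation and elimination by spike timing-dependent plasticity, arXiv:0810.0029. A journal version appeared in *Frontiers in Neural Circuits* (2010).
4. B. Babadi and L. F. Abbott, Pairwise analysis can account for network structures arising from spike-timing dependent plasticity, *PLoS Computational Biology* **9**, e1002906 (2013).
5. G. K. Ocker, A. Litwin-Kumar and B. Doiron, Self-organization of microcircuits in networks of neurons with plastic synapses, arXiv:1411.3956.
6. N. Ravid Tannenbaum and Y. Burak, Shaping neural circuits by high order synaptic interactions, arXiv:1605.03005.
7. C. Godrèche and J.-M. Luck, Characterising the nonequilibrium stationary states of Ornstein-Uhlenbeck processes, arXiv:1807.00694.
8. J. S. Muldowney, Compound matrices and ordinary differential equations, *Rocky Mountain Journal of Mathematics* **20**, 857 (1990).
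9. C. Wu, I. Kanevskiy and M. Margaliot, $k$-Contraction: theory and applications, arXiv:2008.10321.
10. M. Fiedler, C. R. Johnson, T. L. Markham and M. Neumann, A trace inequality for $M$-matrices and the symmetrizability of a real matrix by a positive diagonal matrix, *Linear Algebra and its Applications* **71**, 81 (1985).
11. R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. (Cambridge University Press, 2013).
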